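# FULLY CORRECTIVE POINT INSERTION FOR SPARSE ELLIPTIC CONTROL: THE SHARP WORST-CASE EXPONENT 4/d IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the fully corrective point insertion method for control of the Poisson equation by measures in dimension $d=2,3$. The subproblems are solved exactly and inserted points are retained. The known convergence rate is $O(k^{-1})$ in general and linear if the optimal control is a nondegenerate finite sum of Dirac measures. A theorem of Pieper and Vexler excludes Dirac measures whenever the desired state is bounded. We prove that, for every square integrable desired state, the cost converges at the rate $k^{-4/d}$ up to a logarithmic factor. No structure of the optimal control is assumed. If the desired state is $C^2$ and not harmonic on some ball and the cost parameter is small, no controls with $k$ point sources achieve a better exponent. For linear finite elements on quasi-uniform meshes the upper bound is uniform in the mesh size. In the plane it also holds, with a larger logarithmic factor, for elliptic operators with bounded measurable coefficients.

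**Key words.** optimal control, sparsity, conditional gradient method, convergence rates, Monge–Ampère measure

**AMS subject classifications.** 49M25, 49M41, 65K05, 65N30, 90C34

## 1. Introduction

We study how fast a standard greedy algorithm solves the problem

$$\text{Minimize}\quad j(q)=\frac12\|u(q)-u_d\|^2_{L^2(\Omega)}+\alpha\|q\|_{\mathcal M(\Omega)},\quad q\in\mathcal M(\Omega),\tag{1.1}$$

where the state $u=u(q)$ satisfies

$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.2}$$

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, convex and of class $C^{2,\beta}$. Further, $\mathcal M(\Omega)$ is the space of finite Radon measures, $u_d\in L^2(\Omega)$, and $\alpha>0$. The problem has a unique solution $\bar q$, with state $\bar u$; see [8, 7].

Problem (1.1) is a convex model for the placement of actuators. It is therefore natural to build the control from point sources, one at a time.

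**Algorithm 1.** Set $\mathcal A_0=\emptyset$. For $k=0,1,2,\dots$:

1. Let $q_k$ minimize $j$ among the measures supported in $\mathcal A_k$, and set $u_k=u(q_k)$.
2. Compute the adjoint state $z_k\in H^1_0(\Omega)$ from $-\Delta z_k=u_k-u_d$.
3. Choose any maximizer $x_k$ of $|z_k|$, and set $\mathcal A_{k+1}=\mathcal A_k\cup\{x_k\}$.

This is the fully corrective conditional gradient method, or equivalently the exchange method for the dual problem [9]. Two kinds of results are available for methods of this type. Without further assumptions one has $j(q_k)-j(\bar q)=O(k^{-1})$; see [4, 9, 18]. If $\bar q$ is a finite sum of Dirac measures and satisfies a nondegeneracy condition, convergence is eventually linear. This was shown by Flinth, de Gournay and Weiss [11] and by Pieper and Walter [18]; see also [3, 13]. Other improvements of the rate $k^{-1}$, such as [19], need a sharpness condition on the feasible set. For the related problem of kernel herding, the optimal Sobolev rates are observed numerically in [21], where the rate $k^{-1}$ is proved.

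For (1.1) the hypothesis of finite support typically fails. Pieper and Vexler [17] proved that $u_d\in L^\infty(\Omega)$ implies $\bar u\in L^\infty(\Omega)$, so that $\bar q$ has no atoms. For bounded desired states, $k^{-1}$ is thus the only published rate that we know of. This raises two questions: how many point sources are needed to come close to the optimum, and does Algorithm 1 find them?

Our main result (Corollary 4.3) is that for all $u_d\in L^2(\Omega)$, $\alpha>0$ and $k\ge2$,

$$j(q_k)-j(\bar q)\le c\,\|\bar q\|_{\mathcal M}^2\,k^{-\frac4d}(\ln k)^{\gamma},\qquad \|u_k-\bar u\|_{L^2(\Omega)}\le c\,\|\bar q\|_{\mathcal M}\,k^{-\frac2d}(\ln k)^{\frac\gamma2}.\tag{1.3}$$

Here $\gamma=2$ for $d=2$, $\gamma=\frac83$ for $d=3$, and $c$ depends only on $\Omega$.

The exponent is sharp, and not only for this algorithm. Suppose that $u_d$ is $C^2$ and not harmonic on some ball, and that $\alpha$ is small enough. Then every control with $k$ atoms has excess cost at least $c\,k^{-4/d}$ (Theorem 5.1). For such data, greedy placement is as good as the best placement of $k$ actuators, up to the logarithm.

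Estimate (1.3) holds uniformly in $h$ for the finite element discretization of [7, 17]. As a consequence, for bounded $u_d$ the error bound of [17] is reached after $\lceil h^{-d/2}\rceil$ steps (Theorem 6.1). This is about the square root of the number of nodes. For $d=2$ we also obtain the rate $k^{-2}(\ln k)^4$ for symmetric uniformly elliptic operators with bounded measurable coefficients on Lipschitz domains (Theorem 7.1).

The closest known rates concern the orthogonal greedy algorithm, which corresponds to $\alpha=0$ and an attainable desired state; see Siegel and Xu [20] and Li and Siegel [15]. Their proofs rest on orthogonality: $z_k$ vanishes at all earlier points. For $\alpha>0$ we only know that $|z_k|\le\alpha$ there. Nor can we rely on pointwise smoothness of the kernel. The map $x\mapsto u(\delta_x)\in L^2(\Omega)$ is not Lipschitz for $d=2$ and is only $\frac12$-Hölder for $d=3$. Separating the inserted points by this modulus of continuity gives nothing beyond $k^{-1}$.

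We work instead with the upper envelope of suitably shifted adjoint states. Each inserted point uses up a certain amount of the curvature of this envelope, and the total curvature is controlled by the decrease of the cost. Several tools come from convex geometry. Packing arguments for adaptive polyhedral approximation go back to Kamenev [14]. The disjointness of the central parts of caps is the Macbeath region argument of [10]. Pairing a convex region with its polar through the Mahler volume is an idea we take from Arya, da Fonseca and Mount [1]. We combine these with touching paraboloids, as in the Alexandrov–Bakelman–Pucci method [5].

We do not know whether the logarithms in (1.3) are needed. Our analysis allows unused points to be discarded at the steps $k=2^i$, but it does not cover discarding them at every step as in [18].

Section 2 collects basic estimates, and section 3 contains the packing estimate. We prove (1.3) in section 4 and the lower bounds in section 5. Section 6 treats finite elements, and section 7 treats other control problems.

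We write $(\cdot,\cdot)$ for inner products, $\langle q,v\rangle=\int v\,\mathrm dq$, and $B_r=B_r(0)$. The letter $c$ denotes a generic positive constant.

## 2. Optimality conditions and basic estimates

The following setting covers (1.1), its discretization and the variants in section 7. Let $X\subset\mathbb R^d$ be compact and nonempty, let $Y$ be a real Hilbert space, and let $T\colon Y\to C(X)$ be linear and bounded. Define $S\colon\mathcal M(X)\to Y$ by $(Sq,y)=\langle q,Ty\rangle$. For $u_d\in Y$ consider

$$\text{Minimize}\quad j(q)=\frac12\|Sq-u_d\|_Y^2+\alpha\|q\|_{\mathcal M},\quad q\in\mathcal M(X).\tag{2.1}$$

A minimizer $\bar q$ exists by weak-$*$ compactness, and we set $\bar u=S\bar q$. In Algorithm 1 we now take $u_k=Sq_k$ and $z_k=T(u_k-u_d)$, and we maximize $|z_k|$ over $X$. The error and the residual are

$$e_k=j(q_k)-j(\bar q),\qquad \rho_k=\max\{0,\ |z_k(x_k)|-\alpha\}.$$

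The main estimate needs one assumption, which is not used in this section.

*Assumption 1.* We have $d\in\{2,3\}$, and $T$ is given by a bounded linear operator $Y\to H^2_0(B)$ for some open ball $B\supset X$. We denote this operator by $T$ as well, and its norm by $\|T\|$.

For (1.1) take $X=\bar\Omega$, $Y=L^2(\Omega)$ and $T=\mathcal E(-\Delta)^{-1}$, where $\mathcal E\colon H^2(\Omega)\to H^2_0(B)$ is an extension operator. Assumption 1 then holds by elliptic regularity. Mass on $\partial\Omega$ does not affect the state, so no minimizer has any.

**Lemma 2.1.** *Let $\mathcal A\subset X$ be closed, let $\hat q$ minimize $j$ over $\mathcal M(\mathcal A)$, and set $\hat z=T(S\hat q-u_d)$. Then $|\hat z|\le\alpha$ on $\mathcal A$, and for all $q\in\mathcal M(X)$*

$$j(q)-j(\hat q)=\frac12\|Sq-S\hat q\|_Y^2+\langle q,\hat z\rangle+\alpha\|q\|_{\mathcal M}.\tag{2.2}$$

*Proof.* Expanding the square gives

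$$j(q)-j(\hat q)=\frac12\|Sq-S\hat q\|_Y^2+\langle q-\hat q,\hat z\rangle+\alpha\big(\|q\|_{\mathcal M}-\|\hat q\|_{\mathcal M}\big).$$

Taking $q=\hat q\pm t\delta_x$ with $x\in\mathcal A$ and $t\downarrow0$ shows $|\hat z(x)|\le\alpha$. Taking $q=(1\pm t)\hat q$ shows $\langle\hat q,\hat z\rangle+\alpha\|\hat q\|_{\mathcal M}=0$, which gives (2.2). ∎

**Corollary 2.2.** *For $k\le l$ and $q\in\mathcal M(X)$ we have*

$$\tfrac12\|u_k-u_l\|_Y^2\le e_k-e_l,\tag{2.3}$$

$$\tfrac12\|Sq-\bar u\|_Y^2\le j(q)-j(\bar q),\qquad e_0=\tfrac12\|\bar u\|_Y^2,\tag{2.4}$$

$$e_k\le\|\bar q\|_{\mathcal M}\,\rho_k.\tag{2.5}$$

*Proof.* For (2.3), apply (2.2) with $\mathcal A=\mathcal A_l$ and $q=q_k\in\mathcal M(\mathcal A_l)$. For (2.4), take $\mathcal A=X$ and note that $q_0=0$. For (2.5), take $\mathcal A=\mathcal A_k$ and $q=\bar q$, and use $|z_k|\le\alpha+\rho_k$ on $X$. ∎

By (2.3), the increments of the iteration obey the same bound as the terms of an orthogonal series. The classical Rademacher–Menshov argument turns this into a pointwise majorant.

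**Lemma 2.3.** *Let $v_0,\dots,v_N$ be square integrable, possibly vector valued, functions. Suppose that $\|v_k-v_l\|_{L^2}^2\le t_k-t_l$ for all $k\le l$. Then*

$$\Big\|\max_{k\le N}|v_k-v_0|\Big\|_{L^2}\le(1+\log_2N)\sqrt{t_0-t_N}.$$

*Proof.* For $0\le s\le\log_2N$ let $g_s^2=\sum_i|v_{(i+1)2^s}-v_{i2^s}|^2$, where the sum runs over $i\ge0$ with $(i+1)2^s\le N$. Then $\|g_s\|^2_{L^2}\le t_0-t_N$. The binary expansion of $k$ writes $v_k-v_0$ as a sum of such increments, with at most one for each $s$. Hence $|v_k-v_0|\le\sum_sg_s$. ∎

## 3. A packing estimate

The next definition describes the configurations that Algorithm 1 produces.

**Definition 3.1.** Let $f_1,\dots,f_N$ be continuous functions, $F=\max_nf_n$, and $\eta>0$. Given points $x_1,\dots,x_N$, we call the family $(f_n,x_n)$ *$\eta$-separated* if

$$f_n(x_n)=F(x_n)\ \text{ for all }n,\qquad f_n(x_m)\le F(x_m)-\eta\ \text{ for all }m<n.\tag{3.1}$$

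**Theorem 3.2.** *Let $d\in\{2,3\}$ and $N\ge2$. Let $f_n=\phi_n+b_n$, where $b_n\in\mathbb R$ and $\phi_n\in H^2_0(B_1)$ is extended by zero. Assume that*

$$|\nabla^2\phi_n|\le g\ \text{ a.e. for all }n,\qquad \|g\|_{L^2(\mathbb R^d)}\le1.$$

*If $x_n\in B_1$ and the family $(f_n,x_n)_{n=1}^N$ is $\eta$-separated, then*

$$\eta\le c\,N^{-\frac2d}(\ln N)^{\frac{d-2}d}$$

*with an absolute constant $c$.*

We keep these hypotheses throughout the section. By the Sobolev embedding there is an absolute constant $\lambda_0\ge1$ with $\|\phi_n\|_{L^\infty}\le\lambda_0$ for all $n$.

The proof needs three lemmas. The first is a pointwise Taylor estimate of Calderón–Zygmund type [6]. Fix $p=\frac74$, so that $\frac d2<p<2$. For $r\ge0$ and a constant $c_0$ set

$$\theta_r(x)=c_0\sup_{s\ge r,\ s>0}\Big(\frac1{|B_s|}\int_{B_s(x)}g^p\Big)^{1/p},\qquad\theta=\theta_0.$$

The Hardy–Littlewood maximal theorem in $L^{2/p}$ and Hölder's inequality give

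$$\|\theta\|_{L^2(\mathbb R^d)}\le c,\qquad\theta_r(x)\le c\,r^{-d/2}\ \text{ for }r>0.\tag{3.2}$$

**Lemma 3.3.** *For a suitable absolute constant $c_0$ the following holds. For all $n$, $x\in\mathbb R^d$ and $r\ge0$ with $\theta_r(x)<\infty$, there is $\xi\in\mathbb R^d$ such that*

$$|f_n(y)-f_n(x)-\xi\cdot(y-x)|\le\theta_r(x)\big(r^2+|y-x|^2\big)\quad\text{for all }y\in\mathbb R^d.$$

*Proof.* Let $\Theta=\theta_r(x)/c_0$. Let $\ell_s$ be the affine function with the same mean value and mean gradient as $f_n$ on $B_s(x)$, and let $\xi_s=\nabla\ell_s$. The Poincaré inequality, the embedding $W^{2,p}\hookrightarrow C$ and scaling give

$$\|f_n-\ell_s\|_{L^\infty(B_s(x))}\le c\,s^2\Theta\quad\text{for }s\ge r,\ s>0.$$

Comparing $\ell_s$ and $\ell_{2s}$ on $B_s(x)$ shows $|\xi_{2s}-\xi_s|\le c\,s\,\Theta$.

Let $r>0$ and take $\xi=\xi_r$. Given $y$, let $s=2^ir$, where $i\ge0$ is minimal with $s\ge|y-x|$. Then $|\xi_s-\xi|\le cs\Theta$. The left-hand side of the claim is therefore at most $cs^2\Theta$, and $s^2\le4(r^2+|y-x|^2)$.

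If $r=0$, the slopes $\xi_{2^{-i}}$ form a Cauchy sequence, and we pass to the limit in the estimate just proved. ∎

For $\lambda\ge\lambda_0$ let $\Gamma_\lambda$ be the largest convex minorant of $F+\lambda|\cdot|^2$ on $\mathbb R^d$, and set

$$U_\lambda=\Gamma_\lambda+\lambda|\cdot|^2.$$

We recall two facts about a convex function $U$ on $\mathbb R^d$. It is twice differentiable almost everywhere, by Alexandrov's theorem. Moreover, $E\mapsto|\partial U(E)|$ is a Borel measure, the Monge–Ampère measure, and its absolutely continuous part has density $\det\nabla^2U$; see [16, section 4].

For $U_\lambda$ this measure has mass of order $\lambda^d$ on $\bar B_3$. The next lemma gains a power of $\lambda$ on small sets, which is essential for $d=3$.

**Lemma 3.4.** *For $\lambda\ge\lambda_0$ and every compact $E\subset\bar B_3$,*

$$|\partial U_\lambda(E)|\le c\,\big(\lambda^d|E|+\lambda^{d-1}\big).$$

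*Proof.* We bound the total mass from above and the mass outside $E$ from below.

Let $b=\max_nb_n$. Then $F=b$ outside $B_1$ and $F\ge b-\lambda$ everywhere. For $|x|\ge2$ it follows that $F(y)\ge F(x)-\lambda|y-x|^2$ for all $y$. So $F+\lambda|\cdot|^2$ has a supporting affine function at $x$, and

$$U_\lambda(x)=b+2\lambda|x|^2\quad\text{for }|x|\ge2.$$

Every $\zeta$ with $|\zeta|>12\lambda$ is thus the gradient of $U_\lambda$ at a point outside $\bar B_3$. Since $U_\lambda$ is strictly convex, its subdifferentials at different points are disjoint. Hence

$$|\partial U_\lambda(\bar B_3)|\le(4\lambda)^d|B_3|.\tag{3.3}$$

Now let $\theta(x)\le\lambda$, and choose $n$ with $f_n(x)=F(x)$. Lemma 3.3 with $r=0$ gives

$$F(y)+\lambda|y|^2\ge F(x)+\xi\cdot(y-x)-\theta(x)|y-x|^2+\lambda|y|^2.$$

The right-hand side is convex in $y$, and equality holds at $y=x$. It therefore touches $\Gamma_\lambda$ from below at $x$. If $U_\lambda$ is twice differentiable at $x$, then $\nabla^2U_\lambda(x)\ge(4\lambda-2\theta(x))I$. Bernoulli's inequality gives

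$$\det\nabla^2U_\lambda(x)\ge(4\lambda)^d\Big(1-\frac{d\,\theta(x)}{2\lambda}\Big).$$

Where $\theta>\lambda$ the right-hand side is negative, so this inequality holds almost everywhere. Integrating it over $\bar B_3\setminus E$ and subtracting from (3.3), we obtain

$$|\partial U_\lambda(E)|\le(4\lambda)^d\Big(|E|+\frac d{2\lambda}\int_{B_3}\theta\Big).$$

The integral is bounded by (3.2). ∎

The third lemma counts approximate subgradients of a convex function.

**Lemma 3.5.** *Let $U$ be convex on $\mathbb R^d$, let $\lambda,\delta>0$, and set $r=\sqrt{\delta/\lambda}$. Let $(x_n,\zeta_n)_{n\in I}$ be finitely many pairs such that*

$$U(y)\ge U(x_n)+\zeta_n\cdot(y-x_n)+\lambda|y-x_n|^2-\delta\quad\text{for all }y,\tag{3.4}$$

$$(\zeta_n-\zeta_m)\cdot(x_n-x_m)>56\,\delta\quad\text{for }m\ne n.\tag{3.5}$$

*Then, with $E=\bigcup_{n\in I}\bar B_{2r}(x_n)$,*

$$\#I\le c\,\delta^{-d/2}\,|E|^{1/2}\,|\partial U(E)|^{1/2}.$$

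*Proof.* Define

$$D_n(y)=U(y)-U(x_n)-\zeta_n\cdot(y-x_n)+\delta,\qquad C_n=\{D_n\le2\delta\}.$$

We have $D_n(x_n)=\delta$ and $D_n(y)\ge\lambda|y-x_n|^2$. So $C_n$ is a compact convex subset of $E$ with $x_n$ in its interior. By John's theorem there are a point $y_n$ and a norm $\|\cdot\|_n$, whose unit ball is an ellipsoid, such that

$$\{y:\|y-y_n\|_n\le1\}\subset C_n\subset\{y:\|y-y_n\|_n\le d\}.$$

With the dual norm $\|\cdot\|_n^*$ set

$$K_n=\big\{y:\|y-y_n\|_n\le\tfrac12\big\},\qquad K_n^*=\big\{\zeta:\|\zeta-\zeta_n\|_n^*\le\tfrac\delta{4d}\big\}.$$

Then $K_n\subset E$ and

$$|K_n|\,|K_n^*|=|B_1|^2\Big(\frac\delta{8d}\Big)^d.\tag{3.6}$$

*The sets $K_n$ are disjoint.* Suppose that $y\in K_n\cap K_m$ with $m\neq n$. The affine function $D_n-D_m$ has gradient $\zeta_m-\zeta_n$. It is at least $-2\delta$ at $y$. It is at most $2\delta$ on $C_n$, which contains the $\|\cdot\|_n$-ball of radius $\frac12$ around $y$. Thus $\|\zeta_n-\zeta_m\|_n^*\le8\delta$. Since $\|x_n-y\|_n\le d+\frac12$,

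$$|(\zeta_n-\zeta_m)\cdot(x_n-y)|\le(8d+4)\,\delta\le28\,\delta.$$

By symmetry the same bound holds with $x_m$ in place of $x_n$. This contradicts (3.5).

*The sets $K_n^*$ lie in $\partial U(E)$.* For $\zeta\in K_n^*$ and all $y$ we claim that

$$|(\zeta-\zeta_n)\cdot(y-x_n)|\le\tfrac12\max\{\delta,\ D_n(y)-\delta\}.\tag{3.7}$$

For $y\in C_n$ this follows from $\|y-x_n\|_n\le2d$. For $y\notin C_n$ let $t=\delta/(D_n(y)-\delta)<1$. By convexity $x_n+t(y-x_n)\in C_n$, and the first case applied to this point gives (3.7).

The function $D_n(y)-(\zeta-\zeta_n)\cdot(y-x_n)$ equals $\delta$ at $x_n$, and by (3.7) it exceeds $\delta$ outside $C_n$. So it attains its minimum at a point of $C_n$, and $\zeta$ is a subgradient of $U$ there.

*The sets $K_n^*$ are disjoint.* Suppose that $\zeta\in K_n^*\cap K_m^*$ with $m\ne n$, and let $P$ be the left-hand side of (3.5). Then $D_n(x_m)+D_m(x_n)=P+2\delta$. By (3.7),

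$$\begin{aligned}P&=(\zeta-\zeta_n)\cdot(x_m-x_n)+(\zeta-\zeta_m)\cdot(x_n-x_m)\\&\le\tfrac12\big(2\delta+D_n(x_m)+D_m(x_n)\big)=\tfrac12P+2\delta.\end{aligned}$$

Hence $P\le4\delta$, which contradicts (3.5).

The Cauchy–Schwarz inequality now gives $\sum_n|K_n|^{1/2}|K_n^*|^{1/2}\le|E|^{1/2}|\partial U(E)|^{1/2}$, and the claim follows from (3.6). ∎

*Proof of Theorem 3.2.* For $m\ne n$, (3.1) implies

$$\big(f_n(x_n)-f_n(x_m)\big)+\big(f_m(x_m)-f_m(x_n)\big)\ge\eta.\tag{3.8}$$

In particular $\eta\le4\lambda_0$. Since (3.1) persists when $\eta$ is decreased, we may divide $\eta$ by $8\lambda_0$ and assume $\eta\le\frac12$. Set

$$\delta=\frac\eta{60},\qquad\lambda_i=2^i\lambda_0,\qquad r_i=\sqrt{\delta/\lambda_i}\le1.$$

*Step 1: sorting the points by curvature.* The *level* of $n$ is the least $i\ge0$ with $\theta_{r_i}(x_n)\le\lambda_i$. By (3.2) we have $\theta_{r_i}\le c(\lambda_i/\delta)^{d/4}$. Since $d<4$, every index has a level, and only $c|\ln\eta|$ levels can occur. Let $I_i$ be the set of indices of level $i$, and put

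$$E_i=\bigcup_{n\in I_i}\bar B_{2r_i}(x_n)\subset\bar B_3,\qquad a_i=\lambda_i^2|E_i|.$$

If $n\in I_i$ and $i\ge1$, then $\theta_{r_{i-1}}(x_n)>\lambda_i/2$. For $s\ge r_{i-1}$ and $y\in\bar B_{2r_i}(x_n)$ we have $B_s(x_n)\subset B_{3s}(y)$. Hence $\theta>\frac12\,3^{-d/p}\lambda_i$ on $E_i$. Summing over these dyadic superlevel sets and using (3.2), we get

$$\sum_ia_i\le\lambda_0^2|B_3|+c\|\theta\|_{L^2}^2\le c.\tag{3.9}$$

*Step 2: counting one level.* Fix $i$ and write $\lambda=\lambda_i$. For $n\in I_i$, Lemma 3.3 with $r=r_i$ gives $\xi_n$ such that

$$f_n(y)\ge f_n(x_n)+\xi_n\cdot(y-x_n)-\lambda|y-x_n|^2-\delta\quad\text{for all }y.\tag{3.10}$$

Since $F\ge f_n$ with equality at $x_n$, it follows that

$$F(y)+\lambda|y|^2\ge F(x_n)+\lambda|x_n|^2+(\xi_n+2\lambda x_n)\cdot(y-x_n)-\delta.$$

The right-hand side is affine, so it lies below $\Gamma_\lambda$. Also $\Gamma_\lambda(x_n)\le F(x_n)+\lambda|x_n|^2$. Adding $\lambda|y|^2$, we obtain (3.4) for $U=U_\lambda$ and $\zeta_n=\xi_n+4\lambda x_n$.

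For distinct $m,n\in I_i$, (3.8) and (3.10) give

$$\eta\le(\xi_n-\xi_m)\cdot(x_n-x_m)+2\lambda|x_n-x_m|^2+2\delta\le(\zeta_n-\zeta_m)\cdot(x_n-x_m)+2\delta.$$

This implies (3.5). Lemmas 3.5 and 3.4 yield

$$\#I_i\le c\,\eta^{-\frac d2}\Big(\lambda_i^{\frac d2}|E_i|+\lambda_i^{\frac{d-1}2}|E_i|^{\frac12}\Big)\le c\,\eta^{-\frac d2}\Big(a_i+\lambda_i^{\frac{d-3}2}a_i^{\frac12}\Big).$$

*Step 3: summation.* For $d=2$ the sum over $i$ is at most $c\eta^{-1}$ by (3.9). For $d=3$, (3.9) and the Cauchy–Schwarz inequality give $\sum_ia_i^{1/2}\le c|\ln\eta|^{1/2}$. In both cases

$$N\le c\,\eta^{-\frac d2}|\ln\eta|^{\frac{d-2}2}.$$

If $\eta\le1/N$, the theorem holds trivially. Otherwise $|\ln\eta|\le\ln N$, and solving for $\eta$ proves it. ∎

## 4. General error estimates

Define

$$\omega(k)=k^{-\frac2d}(\ln k)^{\frac\gamma2},\qquad\gamma=\frac{4(d-1)}d.$$

We first show that the residual cannot stay large for many steps unless the cost decreases.

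**Proposition 4.1.** *Let Assumption 1 hold. For all $k\ge0$ and $N\ge4$,*

$$\min_{k\le n<k+N}\rho_n\le c\,\|T\|\,\omega(N)\sqrt{e_k-e_{k+N}},$$

*where $c$ depends only on $B$.*

*Proof.* After a translation and a dilation we may assume $B=B_1$. Let $\rho$ be the minimum on the left, and assume $\rho>0$. Then $|z_{k+1}(x_k)|\le\alpha<|z_k(x_k)|$, so (2.3) shows $e_k>e_{k+N}$.

By (2.3),

$$\|\nabla^2(z_n-z_l)\|_{L^2}^2\le2\|T\|^2(e_n-e_l)\quad\text{for }n\le l.$$

Lemma 2.3 therefore gives

$$\Big\|\max_{k\le n\le k+N}|\nabla^2(z_n-z_k)|\Big\|_{L^2}\le\Lambda:=(1+\log_2N)\,\|T\|\sqrt{2(e_k-e_{k+N})}.$$

Choose a sign $\sigma\in\{\pm1\}$ and a set $I$ of at least $N/2$ indices in $\{k,\dots,k+N-1\}$ such that $\sigma z_n(x_n)=\alpha+\rho_n$ for $n\in I$. For $n\in I$ define

$$f_n=\Lambda^{-1}\big(\sigma(z_n-z_k)-\rho_n\big).$$

With $w=\alpha-\sigma z_k$, which does not depend on $n$, we have

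$$\Lambda f_n-w=\sigma z_n-\alpha-\rho_n.$$

This function is nonpositive on $X$ and vanishes at $x_n$. Hence $\max_{m\in I}f_m(x_n)=f_n(x_n)=w(x_n)/\Lambda$. If $m<n$, then $x_m\in\mathcal A_n$, and Lemma 2.1 gives $\Lambda f_n(x_m)\le w(x_m)-\rho$.

The family $(f_n,x_n)_{n\in I}$ is thus $(\rho/\Lambda)$-separated and satisfies the hypotheses of Theorem 3.2. We conclude that

$$\rho\le c\,\Lambda\,N^{-\frac2d}(\ln N)^{\frac{d-2}d}.$$

This is the claim, since $1+\frac{d-2}d=\frac\gamma2$. ∎

**Theorem 4.2.** *Let Assumption 1 hold, and let $u_d\in Y$ and $\alpha>0$. The iterates of Algorithm 1 for (2.1) satisfy*

$$\tfrac12\|u_k-\bar u\|_Y^2\le j(q_k)-j(\bar q)\le c\,\|T\|^2\,\|\bar q\|_{\mathcal M}^2\,k^{-\frac4d}(\ln k)^\gamma\quad\text{for all }k\ge2,$$

*where $c$ depends only on $B$.*

*Proof.* The first inequality is (2.4). Let $M=\|T\|\,\|\bar q\|_{\mathcal M}$. By (2.4) and the Sobolev embedding, $e_k\le e_0\le cM^2$. We may therefore assume $M>0$.

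The sequence $e_k$ is nonincreasing. For $N\ge4$, (2.5) and Proposition 4.1 with $k=N$ give

$$e_{2N}\le\|\bar q\|_{\mathcal M}\min_{N\le n<2N}\rho_n\le c\,M\,\omega(N)\sqrt{e_N}.$$

Note that $\omega(N)\le2\,\omega(k)$ for $2\le N\le k\le2N$. The numbers $s_i=e_{2^i}/(M\omega(2^i))^2$ thus satisfy $s_{i+1}\le c_1\sqrt{s_i}$ for $i\ge2$, and $s_1,s_2\le c$. By induction, $s_i\le\max\{c,c_1^2\}$ for all $i\geq1$. For $2^i\le k<2^{i+1}$ we obtain $e_k\le e_{2^i}\le cM^2\omega(k)^2$. ∎

Since (1.1) satisfies Assumption 1, we arrive at the main result.

**Corollary 4.3.** *For problem (1.1)–(1.2) with any $u_d\in L^2(\Omega)$ and $\alpha>0$, the estimates (1.3) hold for all $k\geq2$, with a constant depending only on $\Omega$.*

*Remark 4.4.* The proof applies Proposition 4.1 only between consecutive powers of two. There it uses only the inclusions $\mathcal A_n\cup\{x_n\}\subset\mathcal A_{n+1}$. So Theorem 4.2 remains true if finitely many further points are inserted in each step. It also remains true if $\mathcal A_k$ is replaced by $\operatorname{supp}q_k$ after step 1 whenever $k$ is a power of two.

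## 5. Lower bounds

We return to (1.1)–(1.2) and consider the best error that $k$ freely placed point sources can achieve:

$$\sigma_k=\inf\big\{\|u(q)-\bar u\|_{L^2(\Omega)}:\ q\in\mathcal M(\Omega),\ \#\operatorname{supp}q\le k\big\}.$$

By (2.4), every such control has $j(q)-j(\bar q)\ge\frac12\sigma_k^2$. Constants in this section may depend on the data, but not on $k$.

**Theorem 5.1.** *Let $u_d\in L^2(\Omega)$ be of class $C^2$ and not harmonic on some ball in $\Omega$. Then there is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$, we have $\sigma_k\ge c\,k^{-2/d}$ for all $k\geq1$. In particular, Algorithm 1 satisfies*

$$c\,k^{-\frac4d}\le j(q_k)-j(\bar q)\le C\,k^{-\frac4d}(\ln k)^\gamma\quad\text{for all }k\ge2.$$

For arbitrary bounded desired states, linear convergence is impossible unless $\bar q=0$.

**Theorem 5.2.** *Let $u_d\in L^\infty(\Omega)$ and $\bar q\ne0$. If $d=3$, then $\sigma_k\ge c\,k^{-1}$ for all $k\geq1$. If $d=2$, then $\sigma_k^{1/k}\to1$.*

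We use the following facts from [17, Theorem 2.2, Corollary 2.4 and Theorem 2.5].

- The optimal adjoint state satisfies $|\bar z|\le\alpha$, and $\bar z=\mp\alpha$ on $\operatorname{supp}\bar q^\pm$.
- The supports of $\bar q^+$ and $\bar q^-$ are disjoint compact subsets of $\Omega$.
- If $u_d$ is bounded, then $\|\bar u\|_{L^\infty(\Omega)}\le\|u_d\|_{L^\infty(\Omega)}$.

Both theorems rest on a standard test function argument.

**Lemma 5.3.** *Let $\mu\neq0$ be a measure with $0\le\mu\le\bar q^+$, and set $m(r)=\sup_x\mu(B_r(x))$. If $k\geq1$, $0<r\le1$ and $k\,m(r)\le\frac12\mu(\Omega)$, then*

$$\sigma_k\ge c\,k^{-1/2}\,r^{2-d/2},$$

*with $c$ independent of $k$ and $r$.*

*Proof.* Fix a nonnegative $\chi\in C_c^\infty(\Omega)$ that equals $1$ on $\operatorname{supp}\bar q^+$ and $0$ on $\operatorname{supp}\bar q^-$. Let $q$ be supported in $\{y_1,\dots,y_k\}$. Let $\psi$ be the mollification, at scale $r/2$, of the characteristic function of $\bigcup_iB_{r/2}(y_i)$.

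The function $\varphi=\chi(1-\psi)$ is nonnegative, vanishes at every $y_i$, and equals $\chi$ outside $\bigcup_iB_r(y_i)$. Moreover $\|\Delta\varphi\|_{L^2}^2\le c\,k\,r^{d-4}$. The claim follows from

$$(\bar u-u(q),-\Delta\varphi)=\langle\bar q-q,\varphi\rangle\ge\mu(\Omega)-k\,m(r)\ge\tfrac12\mu(\Omega).\qquad∎$$

*Proof of Theorem 5.1.* Replacing $u_d$ by $-u_d$ if necessary and translating, we may assume that $\bar B_R\subset\Omega$, $u_d\in C^2(\bar B_R)$, and $f:=-\Delta u_d\ge f_0>0$ on $B_R$. We show that $\bar q=f\,\mathrm dx$ on $B_{R/2}$ for small $\alpha$. The argument is a local energy method of the kind used in [2].

Let $w=\bar z+\alpha$, so that $0\le w\le2\alpha$. For $\varphi\in H^2$ with compact support in $B_R$ we have

$$(\Delta w,\Delta\varphi)=\langle\bar q,\varphi\rangle-(f,\varphi).$$

Let $0<s<s+t\le R$. Choose $\chi\in C_c^\infty(B_{s+t})$ with $0\le\chi\le1$, $\chi=1$ on $B_s$, and $|\nabla^l\chi|\le ct^{-l}$ for $l=1,2$. Since $w$ vanishes on $\operatorname{supp}\bar q^+$, the choice $\varphi=\chi^4w$ gives

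$$(\Delta w,\Delta(\chi^4w))+f_0\int\chi^4w\le0.\tag{5.1}$$

Put $a=\|\chi^2\Delta w\|_{L^2}$ and $b=t^{-2}\|w\|_{L^2(B_{s+t})}$. Integration by parts gives

$$\|\chi\nabla w\|_{L^2}^2=-(\chi^2w,\Delta w)+\tfrac12(w^2,\Delta\chi^2)\le t^2(ab+cb^2).$$

Expanding $\Delta(\chi^4w)$ in (5.1), we therefore find

$$a^2+f_0\int\chi^4w\le c\,a\big(t^{-1}\|\chi\nabla w\|_{L^2}+b\big)\le c\,a\big(\sqrt{ab}+b\big).$$

It follows that $a\le cb$ and $\int\chi^4w\le cb^2$. We also get $\|\chi^2w\|_{L^\infty}\le c\|\Delta(\chi^2w)\|_{L^2}\le cb$. Multiplying the last two bounds gives

$$\|w\|^2_{L^2(B_s)}\le c\,t^{-6}\|w\|^3_{L^2(B_{s+t})},$$

where $c$ depends only on $R$ and $f_0$.

Let $W_i=\|w\|_{L^2(B_{s_i})}^2$ with $s_i=\frac R2(1+2^{-i})$. Then $W_{i+1}\le c_1\,64^i\,W_i^{3/2}$, with $c_1$ independent of $\alpha$. Since $W_0\le4\alpha^2|B_R|$, we have $c_1W_0^{1/2}\le64^{-2}$ for small $\alpha$. Induction then gives $W_i\le64^{-2i}W_0\to0$.

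Thus $w=0$ on $B_{R/2}$, and so $\bar u=u_d$ and $\bar q=f\,\mathrm dx$ there. Now apply Lemma 5.3 with $\mu=f_0\,\mathrm dx|_{B_{R/2}}$ and $r=ck^{-1/d}$. ∎

*Proof of Theorem 5.2.* We may assume $\bar q^+\ne0$.

*The case $d=3$.* Let $r$ be small and let $B_r(x)$ meet $\operatorname{supp}\bar q^+$. Then $B_{2r}(x)$ lies in $\Omega\setminus\operatorname{supp}\bar q^-$. Testing the state equation with a cutoff function gives $\bar q^+(B_r(x))\le c\,r\|\bar u\|_{L^\infty(\Omega)}$. Lemma 5.3 with $\mu=\bar q^+$ and $r=c/k$ proves the claim.

*The case $d=2$.* Near $\operatorname{supp}\bar q^+$, the Green potential of $\bar q^+$ is essentially bounded. Being lower semicontinuous, it is finite at every point there. For $x\in\operatorname{supp}\bar q^+$ this gives

$$|\ln r|\;\bar q^+(B_r(x))\le\int_{B_r(x)}\big|\ln|x-y|\big|\,\mathrm d\bar q^+(y)\to0\quad\text{as }r\to0.$$

By Egorov's theorem the convergence is uniform on a set $K$ with $\bar q^+(K)>0$. For $\mu=\bar q^+|_K$ we obtain $m(r)=o(1/|\ln r|)$.

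For any $\tau>0$, Lemma 5.3 thus applies with $r=e^{-\tau k}$ once $k$ is large. It gives $\sigma_k\ge ck^{-1/2}e^{-\tau k}$. Since $\tau$ is arbitrary and $\sigma_k$ is bounded, the claim follows. ∎

## 6. Discretization

We use the discretization of [7] and [17, section 3]. Let $V_h$ be the space of linear finite elements with zero boundary values on a shape regular, quasi-uniform triangulation of $\Omega_h\subset\Omega$. The mesh size is $h\le\frac12$, and the boundary vertices lie on $\partial\Omega$. Let $\mathcal N_h$ be the set of interior nodes. The discrete state $u_h(q)\in V_h$ is defined by

$$(\nabla u_h(q),\nabla v_h)=\langle q,v_h\rangle\quad\text{for all }v_h\in V_h.$$

Let $j_h$ be the functional (1.1) with $u_h(q)$ in place of $u(q)$. Let $\bar q_h$ be its minimizer over $\mathcal M(\mathcal N_h)$, with state $\bar u_h$. For $u_d\in L^\infty(\Omega)$, [17, Theorem 5.1] states that

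$$\|\bar u-\bar u_h\|_{L^2(\Omega)}\le c\,h|\ln h|^{r/2},\qquad r=2\ \text{ for }d=2,\quad r=\tfrac{11}4\ \text{ for }d=3.\tag{6.1}$$

Denote by $q_{h,k}$ and $u_{h,k}$ the iterates of Algorithm 1 for $j_h$. Step 3 is now a search over the nodes.

**Theorem 6.1.** *For $u_d\in L^2(\Omega)$ and $k\ge2$,*

$$j_h(q_{h,k})-j_h(\bar q_h)\le c\,\|\bar q_h\|_{\mathcal M}^2\,k^{-\frac4d}(\ln k)^\gamma.$$

*If $u_d\in L^\infty(\Omega)$ and $k=\lceil h^{-d/2}\rceil$, then*

$$\|\bar u-u_{h,k}\|_{L^2(\Omega)}\le c\,h|\ln h|^{r/2}.$$

*Both constants are independent of $h$ and $k$.*

*Proof.* We verify Assumption 1 for $X=\mathcal N_h$ and $Y=L^2(\Omega)$, with a norm bound independent of $h$. For $y\in L^2(\Omega)$ let $z=(-\Delta)^{-1}y$, and let $z_h\in V_h$ be its Ritz projection. Then $(u_h(q),y)=\langle q,z_h\rangle$. So it suffices to find an $H^2$ function with the same nodal values as $z_h$.

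Choose $\kappa>0$, independent of $h$, such that the balls $B_{\kappa h}(a)$, $a\in\mathcal N_h$, are disjoint and lie in $\Omega$. Fix $\psi\in C_c^\infty(B_1)$ with $\psi(0)=1$, and set

$$T_hy=\mathcal Ez+\sum_{a\in\mathcal N_h}(z_h-z)(a)\,\psi\Big(\frac{\cdot-a}{\kappa h}\Big).$$

Then $T_h$ is linear and $T_hy=z_h$ on $\mathcal N_h$. Let $i_h$ be the nodal interpolation. The squared $H^2$ norm of the sum is at most

$$c\,h^{d-4}\sum_{a\in\mathcal N_h}|(z_h-z)(a)|^2\le c\,h^{-4}\|z_h-i_hz\|_{L^2(\Omega_h)}^2\le c\,\|y\|_{L^2(\Omega)}^2,$$

by the standard $O(h^2)$ estimates in $L^2$ for $z_h$ and $i_hz$. Hence $\|T_h\|\le c$, and Theorem 4.2 gives the first claim.

Next, $\alpha\|\bar q_h\|_{\mathcal M}\le j_h(0)=\frac12\|u_d\|^2_{L^2(\Omega)}$. For $k=\lceil h^{-d/2}\rceil$, Theorem 4.2 therefore gives $\|u_{h,k}-\bar u_h\|_{L^2(\Omega)}\le c\,h|\ln h|^{\gamma/2}$. Since $\gamma\le r$ in both dimensions, the second claim follows from (6.1). ∎

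The rate $k^{-1}$ guarantees this accuracy only after about $h^{-2}$ steps, up to logarithms.

## 7. Extensions

Theorem 4.2 applies whenever the adjoint states lie in $H^2$ with a bound in terms of the data. One example is a relatively closed control set $\Omega_c\subset\Omega$ with an open observation set $\Omega_o\subset\Omega$, as in [17, section 6]. Here one takes $X=\overline{\Omega}_c$, $Y=L^2(\Omega_o)$ and $Ty=\mathcal E(-\Delta)^{-1}(\chi_{\Omega_o}y)$. No regularity of the two sets and no relation between them is needed. Another example is the identification of initial data for the heat equation from an observation at time $t>0$, with $T=\mathcal Ee^{t\Delta}$.

In the plane, ellipticity can replace $H^2$ regularity altogether. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let

$$\mathcal L=-\operatorname{div}(A\nabla\,\cdot\,),$$

where $A$ is symmetric, measurable, bounded and uniformly positive definite. The Dirichlet solution operator $T=\mathcal L^{-1}$ maps $L^2(\Omega)$ boundedly into $H^1_0(\Omega)\cap C^{0,\beta}(\bar\Omega)$ for some $\beta>0$; see [12, Theorems 8.16 and 8.29]. With $X=\bar\Omega$ and $Y=L^2(\Omega)$, problem (2.1) is (1.1) with the state equation $\mathcal Lu=q$, understood by duality. The exponent $\beta$ can be arbitrarily small, but it does not enter the rate.

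**Theorem 7.1.** *In this two-dimensional setting, for $u_d\in L^2(\Omega)$ and $k\ge2$,*

$$\tfrac12\|u_k-\bar u\|_{L^2(\Omega)}^2\le j(q_k)-j(\bar q)\le c\,k^{-2}(\ln k)^4.$$

*The constant depends only on $\Omega$, the ellipticity bounds of $A$, $\alpha$ and $\|u_d\|_{L^2(\Omega)}$.*

The following lemma replaces Theorem 3.2. The Riesz measure of the envelope takes the role of the Monge–Ampère measure.

**Lemma 7.2.** *Let $N\ge2$ and $f_n=\phi_n+b_n$, where $b_n\in\mathbb R$, $\phi_n\in H^1_0(\Omega)$, $|\mathcal L\phi_n|\le g$ and $\|g\|_{L^2(\Omega)}\le1$. Suppose that $(f_n,x_n)_{n=1}^N$ is $\eta$-separated, with points $x_n\in\Omega$ at distance at least $4r_0>0$ from $\partial\Omega$. Then*

$$\eta\le c\,N^{-1}\ln N,$$

*where $c$ depends only on $\Omega$, $r_0$ and the ellipticity bounds.*

*Proof.* The functions $f_n$ and $F=\max_nf_n$ have $C^{0,\beta}$ seminorms at most $c$. In particular $\eta\le c$, and as before we may assume $\eta\le\frac12$.

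*Step 1: the Riesz measure.* Let $\psi=\mathcal L^{-1}g$. Each $f_n-\psi$ is a subsolution, and hence so is their maximum $F-\psi$. Thus

$$\nu=g-\mathcal LF$$

is a nonnegative Radon measure on $\Omega$. Let $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2r_0\}$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $\Omega'$. Caccioppoli's inequality gives

$$\nu(\Omega')\le\langle\nu,\chi^2\rangle\le c\,\|\chi\nabla(F-\psi)\|_{L^2}\le c\operatorname*{osc}_\Omega(F-\psi)\le c.$$

So $\mu=\nu+(1+g^2)\,\mathrm dx$ satisfies $\mu(\Omega')\le c$.

*Step 2: a local estimate.* Fix $n$ and let $v=F-f_n\ge0$. We claim that for $r\le r_0$,

$$\sup_{B_r(x_n)}v\le c\,\Big(\nu(B_{2r}(x_n))+r\|g\|_{L^2(B_{2r}(x_n))}\Big)\le c\,\mu(B_{2r}(x_n)).\tag{7.1}$$

The second inequality is Young's inequality. The first is invariant under scaling in the plane, so we may take $x_n=0$ and $r=1$. Put $V=\sup_{B_1}v$ and $G=\|g\|_{L^2(B_2)}$.

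For any $m$, the function $w=V-(f_m-f_n)$ is nonnegative on $B_1$. It satisfies $w(0)\ge V$ and $|\mathcal Lw|\le2g$. The Harnack inequality and the interior Hölder estimate [12, Theorems 8.17, 8.18 and 8.22] give, after decreasing $\beta$ if necessary,

$$\operatorname*{osc}_{B_\kappa}w\le c\,\kappa^\beta\big(w(0)+G\big)\quad\text{for }\kappa\le\tfrac14.$$

If $c\kappa^\beta\le1$, it follows that $w\ge(1-c\kappa^\beta)V-G$ on $B_\kappa$. Taking the maximum of $f_m-f_n$ over $m$, we obtain

$$v\le c\,\kappa^\beta V+G\quad\text{on }B_\kappa.\tag{7.2}$$

Let $H$ solve $\mathcal LH=g-\mathcal L\phi_n$ in $B_2$ with $H-v\in H^1_0(B_2)$. Then $\mathcal L(H-v)=\nu$, so $H\ge v\ge0$. Testing with the bounded solution $\tau\in H^1_0(B_2)$ of $\mathcal L\tau=1$ gives $\|H-v\|_{L^1(B_2)}\le c\,\nu(B_2)$. Since $|\mathcal LH|\le2g$, the Harnack inequality and (7.2) yield

$$V\le\sup_{B_1}H\le c\Big(\frac1{|B_\kappa|}\int_{B_\kappa}H+G\Big)\le c\big(\kappa^\beta V+\kappa^{-2}\nu(B_2)+G\big).$$

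The constant is independent of $\kappa$. Fixing $\kappa$ small enough proves (7.1).

*Step 3: counting.* For $n\ge2$ let $d_n=\min_{m<n}|x_n-x_m|$. By (3.1), the function $F-f_n$ vanishes at $x_n$ and is at least $\eta$ at a point at distance $d_n$. Hölder continuity gives $d_n\ge c\,\eta^{1/\beta}$. If $d_n\le r_0$, then (7.1) also gives

$$\mu(B_{2d_n}(x_n))\ge c\,\eta.$$

The points with $d_n>s$ have mutual distances greater than $s$. So at most $c$ indices have $d_n>r_0$. For the same reason, if $2s\le r_0$, the balls $B_{2d_n}(x_n)\subset\Omega'$ with $s<d_n\le2s$ have bounded overlap. There are therefore at most $c/\eta$ of them.

Only $c|\ln\eta|$ dyadic values of $s$ occur, so $N\le c\,\eta^{-1}|\ln\eta|$. We solve for $\eta$ as in the proof of Theorem 3.2. ∎

*Proof of Theorem 7.1.* From $j(q_k)\le j(0)$ we get $\|u_k-u_d\|_{L^2(\Omega)}\le\|u_d\|_{L^2(\Omega)}$. The adjoint states are therefore uniformly Hölder continuous, and they vanish on $\partial\Omega$. If $\rho_k>0$, then $|z_k(x_k)|>\alpha$. Hence $\operatorname{dist}(x_k,\partial\Omega)\ge4r_0$ for some $r_0>0$ depending only on the quantities listed in the theorem.

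Since $\mathcal L(z_n-z_k)=u_n-u_k$, (2.3) and Lemma 2.3 give

$$\Big\|\max_{k\le n\le k+N}|\mathcal L(z_n-z_k)|\Big\|_{L^2(\Omega)}\le\Lambda:=(1+\log_2N)\sqrt{2(e_k-e_{k+N})}.$$

With this $\Lambda$, form the separated family from the proof of Proposition 4.1. Lemma 7.2 yields, for $N\geq4$,

$$\min_{k\le n<k+N}\rho_n\le c\,N^{-1}(\ln N)^2\sqrt{e_k-e_{k+N}}.$$

Finally, $e_0$ and $\alpha\|\bar q\|_{\mathcal M}$ are at most $\frac12\|u_d\|_{L^2(\Omega)}^2$. The recursion in the proof of Theorem 4.2, with $\omega(N)=N^{-1}(\ln N)^2$, gives the result. ∎

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount, *Polytope approximation and the Mahler volume*, in Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, pp. 29–42.

[2] F. Bernis, *Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N*, Comm. Partial Differential Equations, 9 (1984), pp. 271–312.

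[3] K. Bredies, M. Carioni, S. Fanzon, and D. Walter, *Asymptotic linear convergence of fully-corrective generalized conditional gradient methods*, Math. Program., 205 (2024), pp. 135–202.

[4] K. Bredies and H. K. Pikkarainen, *Inverse problems in spaces of measures*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 190–218.

[5] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, AMS, Providence, RI, 1995.

[6] A. P. Calderón and A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math., 20 (1961), pp. 171–225.

[7] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[8] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

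[9] A. Eftekhari and A. Thompson, *Sparse inverse problems over measures: Equivalence of the conditional gradient and exchange methods*, SIAM J. Optim., 29 (2019), pp. 1329–1349.

[10] G. Ewald, D. G. Larman, and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1–20.

[11] A. Flinth, F. de Gournay, and P. Weiss, *On the linear convergence rates of exchange and continuous methods for total variation minimization*, Math. Program., 190 (2021), pp. 221–257.

[12] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[13] A. Hnatiuk and D. Walter, *Lazifying point insertion algorithms in spaces of measures*, preprint, arXiv:2508.03459, 2025.

[14] G. K. Kamenev, *A class of adaptive algorithms for approximating convex bodies by polyhedra*, Comput. Math. Math. Phys., 32 (1992), pp. 114–127.

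[15] Y. Li and J. W. Siegel, *Entropy-based convergence rates of greedy algorithms*, Math. Models Methods Appl. Sci., 34 (2024), pp. 779–802.

[16] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math., 128 (1997), pp. 153–179.

[17] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[18] K. Pieper and D. Walter, *Linear convergence of accelerated conditional gradient algorithms in spaces of measures*, ESAIM Control Optim. Calc. Var., 27 (2021), article 38.

[19] S. Pokutta, *Frank-Wolfe beyond 1/t convergence*, preprint, arXiv:2604.28006, 2026.

[20] J. W. Siegel and J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, IEEE Trans. Inform. Theory, 68 (2022), pp. 3354–3361.

[21] K. Tsuji, K. Tanaka, and S. Pokutta, *Sparser kernel herding with pairwise conditional gradients without swap steps*, preprint, arXiv:2110.12650, 2021.
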